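# WHAT AN INTERACTIVE ROLLOUT COSTS: A RELAY AMONG DEMONSTRATIONS, AND A NEARLY CUBIC BOUND IN THE PARITY DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In an *interactive rollout* a rule $h:\mathcal X\to\mathcal Y$ acts on states that an unknown, possibly random environment reveals one at a time. A learner sees complete episodes and must reproduce every action of $h$ in a new one. When the episode is determined by $h$ and a prompt given in advance, Li (arXiv:2607.07423) showed that $O(d/\varepsilon)$ episodes suffice, where $d$ is the DS dimension of the class of rules or, up to a factor of two, its parity dimension. That proof carries a parity certificate through the tree of all continuations of the prompt. In an unknown environment the learner has no such tree.

We prove that *interaction costs at most a polynomial in $d$*: in every environment, $O(d^3\log(2d)\log(2/\delta)/\varepsilon)$ episodes suffice. The bound involves neither the length of the episodes nor the number of actions, and it holds for partial classes. The learned policy uses the history of the episode although $h$ does not, and this is unavoidable already at $d=1$. The proof removes one dimension at a time, at an additive cost, by a relay in which the errors made on some episodes supply the predictors for the others. We do not determine whether the exponent three can be lowered to one.

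## 1. Introduction

**Rollouts with and without an environment.** A finite nonempty $Q\subseteq\mathcal Y^k$ is a *pseudo-cube* if each coordinate of each of its points can be changed, alone, without leaving $Q$. The DS dimension of $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is the largest $k$ for which the trace of $\mathcal H$ on some $k$ states contains one [3, 4]. Li's parity dimension asks instead for a nonzero $\mathbb F_2$-weighting of the trace whose coordinate-deletion marginals all vanish. It satisfies [16, Corollary 3.4]

$$\tfrac12\,\mathrm{DSdim}(\mathcal H)\le\mathrm{ParDim}(\mathcal H)\le\mathrm{DSdim}(\mathcal H), \tag{1}$$

and the two first differ at DS dimension three [15]. Parity dimension was introduced because it does not increase under a deterministic rollout. Learning a whole chain of thought is therefore no harder than learning one token.

An agent that calls tools, or moves in a Markov decision process, meets its states one at a time, and its own actions do not determine them. We call the record of an episode a *stream*:

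$$z=((x_1,y_1),\dots,(x_T,y_T)).$$

A *policy* $\pi$ predicts $y_t$ from $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$. For a distribution $\mu$ on finite streams, $\mathrm{err}_\mu(\pi)$ is the probability that $\pi$ is wrong at least once on $z\sim\mu$. We assume only that some $h\in\mathcal H$ has $y_t=h(x_t)$ throughout. The states and the length may be correlated in any way.

**What is left open.** For finite classes, $O(\log|\mathcal H|/\varepsilon)$ streams suffice [5]. Counting patterns gives bounds in terms of dimension, but with a factor $\log T$ [14]. Li removes that factor when everything the environment will say is part of the prompt. The one-inclusion learner in [16] needs the entire test instance before it acts, so it cannot be run here. Nor can one appeal to sample compression, as in [9], because classes of DS dimension one need not have bounded compression schemes [18]. The question is how much of Li's bound remains.

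**Results.** Our main theorem is a polynomial bound.

**Theorem 1.1** (Theorem 6.3)**.** *Let $\mathcal X$ and $\mathcal Y$ be countable, and let $\mathcal H$ be a class of total or partial functions from $\mathcal X$ to $\mathcal Y$ of DS dimension at most $d$, where $d\ge1$. There is a randomised learner with the following property. For every distribution $\mu$ on finite streams labelled by a member of $\mathcal H$, it takes*

$$O\!\left(\frac{d^3\log(2d)\,\log(2/\delta)}{\varepsilon}\right)$$

*independent streams and, with probability at least $1-\delta$, returns a policy with $\mathrm{err}_\mu\le\varepsilon$. The implied constant is absolute.*

By (1), $d$ may be read as the parity dimension. Streams of length one already require $\Omega(d/\varepsilon)$ samples [4], so the theorem determines the worst-case cost of imitation up to a polynomial in $d$.

The history is needed.

**Proposition 1.2** (Proposition 7.1)**.** *For classes of DS dimension one, no fixed number of streams suffices for a learner whose policy depends on the current state alone.*

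The idea behind Theorem 1.1 is as follows. Suppose the label at some state of one stream is not determined by the other streams. Then those streams lie in a family of smaller dimension, so by induction this state supplies a good predictor for them. The difficulty is to find such a state, because whether a state qualifies depends on the unread part of the test stream.

We therefore let a small group of streams, the test stream among them, advance in turns. A stream stops when it errs, and its error is tried as a predictor on the others. It resumes only after that predictor has failed many times. A stream that reaches its end has thus erred only at states that gave bad predictors, and the labels of those states can be inferred directly. Each dimension costs $O(d^2\log(2d))$ further streams and $O(1/d)$ in success probability. Both costs are additive, which keeps the bound polynomial.

**Organisation.** §2 fixes notation and §3 describes the relay. §4 uses it to confine the labels to short lists, and §5 uses it again to obtain a probabilistic forecast. §6 proves the theorem and §7 the proposition. §8 compares the result with earlier work, and §9 records what the proofs rely on.

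## 2. Preliminaries

Until Proposition 6.2, $\mathcal X$ and $\mathcal Y$ are finite and streams have bounded length. None of these sizes enters an estimate.

A *position* is a pair $u=(v,x)$ of a stream $v$ and a next state $x$. A *step* is a pair $e=(u,y)$ of a position and a label, which we identify with the stream $v$ extended by $(x,y)$. A *batch* is a finite multiset of streams. We treat its members as distinct individuals, and write $B-z$ and $B+z$ for removing or adding one.

A *list policy of size $L$* assigns to each position $u$ a set $\Lambda(u)$ of at most $L$ labels. It *covers* $z$ if $y\in\Lambda(u)$ at every step $(u,y)$ of $z$. A *forecaster* assigns to each position a probability distribution $\varphi(u)$ on $\mathcal Y$. Its *loss* at a step is $-\ln\varphi(u)(y)$, and its loss on a stream is the sum over the steps.

We work with a family $\mathcal K$ of finite partial functions from $\mathcal X$ to $\mathcal Y$, viewed as sets of examples and closed under subsets. For a class $\mathcal H$ it consists of the finite restrictions of members of $\mathcal H$. Examples and streams are *realisable* if together they form a member of $\mathcal K$. The family has *dimension at most $d$* if, on any $d+1$ states, the realisable label tuples contain no pseudo-cube. This defines DS dimension for partial classes too, in the manner of [2].

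**Definition 2.1.** For $\tau=(x,a,b)$ with $a\ne b$, the *derived family* is

$$\mathcal K^\tau=\{S:\ S\cup\{(x,a)\}\in\mathcal K\text{ and }S\cup\{(x,b)\}\in\mathcal K\}.$$

A family has *depth $0$* if it is empty. It has *depth at most $r+1$* if all its derived families have depth at most $r$.

**Lemma 2.2.** *Let $\mathcal K$ have dimension at most $d$.*

*(a) Its depth is at most $d+1$.*

*(b) For any $d+1$ states there are sets $G_p(c_{-p})$ of at most one label such that every realisable label tuple $c$ has $c_p\in G_p(c_{-p})$ for some $p$. Here $c_{-p}$ is $c$ with its $p$th entry omitted.*

*Proof.* If $d+1$ successive derivations leave a nonempty family, all $2^{d+1}$ choices among the corresponding label pairs are realisable. They form a pseudo-cube, which proves (a).

For (b), repeatedly remove a realisable tuple $c$ that is, for some $p$, the only remaining tuple with its value of $c_{-p}$, and set $G_p(c_{-p})=\{c_p\}$. There is no pseudo-cube, so the process removes every tuple. ☐

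We also use the one-inclusion bound, in the following form.

**Theorem 2.3** ([19]; see also [16, §2 and Corollary 3.4])**.** *If $\mathcal K$ has dimension at most $d$, there is a randomised rule that maps multisets of examples to functions $\mathcal X\to\mathcal Y$ and makes at most $d$ leave-one-out errors, in expectation, on every realisable multiset.*

The cited results are applied to the table of realisable label tuples on the given states, which is a total class of DS dimension at most $d$.

Throughout we put

$$D=d+1,\qquad \gamma=\frac1{300D},\qquad \eta=\frac{\gamma}{4D},\qquad m=\left\lceil 8\gamma^{-2}\ln(2/\eta)\right\rceil,$$

$$N_r=1+2mr,\qquad \rho_r=1-3\gamma r\qquad(0\le r\le D).$$

Thus $N_D=O(d^3\log(2d))$ and $\rho_D=0.99$.

## 3. A relay among the streams

Fix $r<D$ and write $N=N_r$ and $\rho=\rho_r$. Let $B$ be a batch of at least $N+2m$ streams, and put

$$w=\lfloor(1-\rho+\gamma)m\rfloor+2\le m.$$

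A *draw* is a sequence $(a_1,\dots,a_{N+m-1};q_1,\dots,q_m)$ of distinct members of $B$. We call the $q_t$ *runners*. Runner $q_t$ has the *reference batch* $R_t=\{a_1,\dots,a_{N+t-2}\}$, which contains no runner. Write $\mathbb P_z$ for the uniform distribution on draws in which $z$ is a runner.

**Lemma 3.1.** *Let $z\in B$. Suppose that each $I\subseteq B-z$ with $N\le|I|<N+m$ has a designated subset $W(I)$ of size at least $\rho|I|$. Then, with $\mathbb P_z$-probability at least $1-\eta$, every set of $w$ runners contains some $q_t\ne z$ with $q_t\in W(R_t+q_t)$.*

*Proof.* Condition on the slot of $z$, and replace $z$ by a uniformly random unused member of $B-z$. The result is a uniform draw from $B-z$. For $1\le t\le m$, let $\xi_t$ and $\zeta_t$ be the indicators of

$$a_{N+t-1}\in W(R_t+a_{N+t-1})\qquad\text{and}\qquad q_t\in W(R_t+q_t).$$

First expose the unordered set of all the $a_i$, and then expose them in decreasing order of index. Each $a_{N+t-1}$ is conditionally uniform in the set $R_t+a_{N+t-1}$, so $\xi_t$ has conditional mean at least $\rho$. By Azuma's inequality, $\sum\xi_t\ge(\rho-\gamma/2)m$ except with probability $e^{-\gamma^2m/8}$.

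Next expose instead $R_1$, and then the pairs $(a_{N+t-1},q_t)$ in increasing order of $t$. The two members of each pair are conditionally exchangeable, so the $\xi_t-\zeta_t$ are martingale differences bounded by one. Their sum is at most $\gamma m/2$ except with probability $e^{-\gamma^2m/8}$.

The two exceptional probabilities total at most $\eta$. Outside them, at most $w-2$ slots have $\zeta_t=0$, and one further slot belongs to $z$. ☐

Given a draw, the *relay* proceeds as follows. Initially every runner is free and stands at the start of its stream. As long as there is a free runner, the free runner of least index takes a *turn*:

1. It continues along its stream, announcing a prediction at each position before reading the label.
2. After each step a rule may declare a *stumble*. The turn then ends and the runner joins the back of a queue. If the queue now has $w+1$ members, the front member is freed.
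3. If the stream runs out without a stumble in this turn, the runner has *finished* and leaves the relay.

The predictions and the rule are specified in §4 and §5. In both cases they depend on the streams only through the reference batches and what the runners have read so far.

Consequently, **the prediction of $z$ at a position $u$ can be computed from $u$, the draw and $B-z$.** One simulates the relay until it reaches $u$. If it stops earlier, we take the prediction to be the empty list in §4 and the uniform distribution in §5. Every construction below averages over $\mathbb P_z$, so it depends on $B-z$ only as a multiset.

**Lemma 3.2.** *(a) Any $w+1$ consecutive stumbles are made by distinct runners. Each stumble of a runner that finishes is followed by $w$ further stumbles, in turns during which that runner is in the queue.*

*(b) Call $z$ favoured if $\mathbb P_z(z\text{ finishes})\ge\gamma$. At least a fraction $\rho_{r+1}$ of $B$ is favoured.*

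*Proof.* The queue holds the runners responsible for the last $w$ stumbles, which gives (a).

Every turn reads a step or finishes a runner, so the relay stops. By then at least $m-w\ge(\rho-2\gamma)m$ runners have finished. All members of $B$ are equally likely to run, so the average over $z$ of $\mathbb P_z(z\text{ finishes})$ is at least $\rho-2\gamma$. This average is at most $\gamma$ plus the favoured fraction. ☐

## 4. Short lists at every position

With many labels, an uncertain state need not come with a recognisable pair of alternatives, so we cannot yet pass to a derived family. Instead we *pin* the state and ask that its label be guessed too. By Lemma 2.2(b), one of $D$ pinned labels can always be guessed. We then remove the pins one at a time.

When a pin is removed, the guesses for the remaining pins depend on a step of a stream. The next lemma makes them depend on the whole stream, without paying for its length.

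**Lemma 4.1.** *Let $\ell\ge1$. For each $c\in\mathcal Y^\ell$ let $\Lambda_c$ be a list policy of size $L$. For each $p\le\ell$ and each step $e$ let $G_p(c_{-p},e)$ be a set of at most $M$ labels. Call $(c,z)$ admissible if every step $e=(u,y)$ of $z$ satisfies*

$$y\in\Lambda_c(u)\qquad\text{or}\qquad c_p\in G_p(c_{-p},e)\text{ for some }p.$$

*Then there are list policies $\Lambda'_c$ of size $4L$ and sets $G'_p(c_{-p},z)$ of at most $4\ell M$ labels such that, for every admissible $(c,z)$, either $\Lambda'_c$ covers $z$ or $c_p\in G'_p(c_{-p},z)$ for some $p$.*

*Proof.* For $f:\mathcal Y\to\mathbb R_{\ge0}$, let $\operatorname{top}f$ be the largest sum of at most $2L$ of its values. Put $k_t=|\{y:f(y)>t\}|$ and

$$f^*(y)=\int_0^{f(y)}\left(1-\frac{2L}{k_t}\right)_+dt .$$

We need three properties:

- (i) $\sum_y f^*(y)=\int_0^\infty(k_t-2L)_+\,dt=\sum_yf(y)-\operatorname{top}f$.
- (ii) If $f\le g$ then $f^*\le g^*$.
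- (iii) Any $L$ labels carry at most half of $\sum_yf^*(y)$, since $L\le k_t/2$ wherever the integrand is nonzero.

Let $\alpha(c,z)\ge0$ be weights supported on admissible pairs. Working back from the longest streams, define

$$F_c(v)=\alpha(c,v)+\sum_x\operatorname{top}f_{c,(v,x)},\qquad f_{c,u}(y)=F_c((u,y)).$$

The sum is empty for streams of maximal length. By induction, $F_c(\varnothing)$ is the largest $\alpha(c,\cdot)$-weight that a list policy of size $2L$ can cover. Summing the recursion over $v$ and using (i) gives

$$\sum_z\alpha(c,z)=F_c(\varnothing)+\sum_{u,y}f^*_{c,u}(y). \tag{2}$$

Now fix $p$ and $c_{-p}$, and let a bar denote the pointwise maximum over $c_p$. Then $\bar F(v)\le\bar\alpha(v)+\sum_x\operatorname{top}\bar f_{(v,x)}$, and the same summation gives

$$\sum_{u,y}(\bar f_u)^*(y)\le\sum_z\bar\alpha(z). \tag{3}$$

By (iii), at least half of the last sum in (2) comes from terms with $y\notin\Lambda_c(u)$. If such a term is positive, the step $e=(u,y)$ lies on a stream that is admissible with $c$, so $c_p\in G_p(c_{-p},e)$ for some $p$. For given $p$, $c_{-p}$ and $e$ there are at most $M$ such values $c_p$, and by (ii) each contributes at most $(\bar f_u)^*(y)$. Summing (2) over $c$ and applying (3), we obtain

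$$\sum_{c,z}\alpha(c,z)\le\sum_cF_c(\varnothing)+2M\sum_p\sum_{c_{-p},z}\max_{c_p}\alpha(c,z). \tag{4}$$

Let a *strategy* consist of list policies $\Gamma_c$ of size $2L$ and single guesses $g_p(c_{-p},z)$. Score it on $(c,z)$ by

$$\mathbf 1[\Gamma_c\text{ covers }z]+2M\sum_p\mathbf 1[g_p(c_{-p},z)=c_p].$$

The right side of (4) is the best $\alpha$-weighted score. By the minimax theorem, some random strategy has expected score at least one on every admissible pair.

Let $\Lambda'_c(u)$ consist of the labels that lie in $\Gamma_c(u)$ with probability at least $1/2$. Let $G'_p(c_{-p},z)$ consist of the labels guessed with probability at least $1/(4\ell M)$. These sets have the stated sizes. If $\Gamma_c$ covers $z$ with probability at least $1/2$, then $\Lambda'_c$ covers $z$. Otherwise the guesses contribute more than $1/2$ to the expected score, so $c_p\in G'_p(c_{-p},z)$ for some $p$. ☐

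**Proposition 4.2.** *Let $\mathcal K$ have dimension at most $d$. Let $0\le r\le D$, and pin any $\ell=D-r$ states. There are list policies $\Lambda(c,B)$ and label sets $G_p(c_{-p},B)$, all of size at most $L_r=D^{O(r)}$, with the following property. Suppose the pinned labels $c$ and the batch $B$ are together realisable, and $N_r\le|B|\le N_D$. Then at least one of the following holds:*

*(a) $c_p\in G_p(c_{-p},B)$ for some $p$;*

*(b) at least a fraction $\rho_r$ of the $z\in B$ are covered by $\Lambda(c,B-z)$.*

*In particular (b) holds when $r=D$.*

*Proof.* For $r=0$, Lemma 2.2(b) gives (a). Assume the statement for some $r<D$, write $L=L_r$, and pin $\ell=D-r-1$ states. For a state $x$, let $\Lambda^x$ and $G^x_p$ be the maps obtained by adding $x$ as pin number $\ell+1$. For a step $e$ with state $x$ and label $y$, abbreviate $\Lambda^e(R)=\Lambda^x((c,y),R)$.

*Frequent guesses.* Fix $z\in B$. Choose an integer uniformly from $\{N,\dots,N+m-1\}$, and then a uniform sub-batch $I\subseteq B-z$ of that size. For a step $e=(u,y)$ with state $x$, define:

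- $A(c,u)$, the labels lying in $G^x_{\ell+1}(c,I)$ with probability greater than $\eta/(mD)$;
- $A_p(c_{-p},e)$ for $p\le\ell$, the labels lying in $G^x_p((c_{-p},y),I)$ with probability greater than $\eta/(mD)$.

Each of these sets has at most $M=\lceil mDL/\eta\rceil$ elements. Call a step $e=(u,y)$ of $z$ *informative* if $y\notin A(c,u)$ and $c_p\notin A_p(c_{-p},e)$ for all $p$.

*The relay.* At a position $u$, runner $q_t$ announces the union of the lists $\Lambda^e(R_t)(u)$, where $e$ ranges over the steps at which the queued runners stumbled. This union has at most $mL$ labels. The runner stumbles if the true label is not among them.

Call a step $e$ of $z$ *good* for a draw if every set of $w$ runners contains some $q_t\ne z$ that is covered by $\Lambda^e(R_t)$. If $z$ finishes, it did not stumble at a good step $e$. Otherwise, by Lemma 3.2(a), $w$ distinct runners would have stumbled while using the lists supplied by $e$.

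An informative step is good with $\mathbb P_z$-probability at least $1-2\eta$. To see this, apply the inductive hypothesis to the labels $(c,y)$ and each sub-batch $I\subseteq B-z$ with $N\le|I|<N+m$. If (a) holds put $W(I)=I$. Otherwise let $W(I)$ be the set of streams covered as in (b). The conclusion of Lemma 3.1 then fails with probability at most $\eta$.

It remains to exclude (a) on the batches used. Given the slot of $z$, each other $R_t+q_t$ is a uniform sub-batch of $B-z$ of size $N+t-1$. Since $e$ is informative, the probability that (a) holds for one of them is at most $m(\ell+1)\eta/(mD)\le\eta$.

*The new lists.* Let $\Lambda_c(u)$ consist of $A(c,u)$ together with all labels that $z$ announces at $u$ with $\mathbb P_z$-probability at least $\gamma/2$. It has at most $M+2mL/\gamma$ elements, and depends only on $c$, $u$ and $B-z$.

If $z$ is favoured, the true label of each informative step is announced with probability at least $\gamma-2\eta\ge\gamma/2$. Hence $(c,z)$ is admissible for $\Lambda_c$ and the sets $A_p$. When $\ell=0$ this says that $\Lambda_c$ covers $z$, and Lemma 3.2(b) gives (b).

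When $\ell\ge1$, apply Lemma 4.1 separately for each value of $B-z$. Take its list policy as $\Lambda(c,B-z)$, and let $G_p(c_{-p},B)$ be the union over $z\in B$ of the resulting sets $G'_p(c_{-p},z)$. If (a) fails, every favoured stream is covered, and again (b) follows.

All the new sizes are at most $\max(4M+8mL/\gamma,\ 4DMN_D)$, which is $D^{O(1)}L$. ☐

## 5. From lists to forecasts

Once the labels are confined to lists, a runner can try every pair of alternatives at a state, and derived families become usable. Taking unions of predictions no longer makes progress, so the runners weigh them instead.

**Proposition 5.1.** *Fix a list policy $\Lambda$ of size $L$, and let $\mathcal K$ have depth at most $r\le D$. There are forecasters $\varphi(B)$ with the following property. If $B$ is a realisable batch of at least $N_r$ streams, all covered by $\Lambda$, then for at least a fraction $\rho_r$ of the $z\in B$ the loss of $\varphi(B-z)$ on $z$ is at most $\lambda_r$. Here $\lambda_r=O(D\log(DL))$.*

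*Proof.* For $r=0$ no batch is realisable, and we take $\lambda_0=0$. Assume the statement for some $r<D$, and let $\mathcal K$ have depth at most $r+1$. For $\tau=(x,a,b)$ with $a\ne b$, let $\varphi^\tau$ be the map given by induction for $\mathcal K^\tau$. For $a=b$ let it always forecast uniformly. Put

$$\lambda=\lambda_r,\qquad \beta=\frac1{2m^2},\qquad C=2mD+1,\qquad \kappa=\lambda+\ln(4m^3L^2C).$$

*The relay.* Runner $q_t$ keeps a distribution $\nu_t$ on triples, initially uniform. At a position $u$ it announces

$$\psi=\sum_\tau\nu_t(\tau)\,\varphi^\tau(R_t)(u).$$

On reading the label $y$ it multiplies each $\nu_t(\tau)$ by $\varphi^\tau(R_t)(u)(y)/\psi(y)$. The uniform forecasters keep $\psi$ positive. The runner stumbles as soon as its loss in the current turn exceeds $\kappa$.

At a stumble, each position of the turn receives a *share*. Every position but the last receives its loss divided by $2\kappa$. The last receives what is needed to bring the total to one, which is at least $1/2$. Choose a position $u=(v,x)$ according to the shares, choose $(a,b)$ uniformly from $\Lambda(u)^2$, and let $\nu$ be the law of $(x,a,b)$. Every runner then replaces $\nu_t$ by $(1-\beta)\nu_t+\beta\nu$.

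*Good positions.* Fix $z\in B$. A label $a\in\Lambda(u)$ is *feasible* at $u=(v,x)$ if $(x,a)$ is realisable together with $B-z$. On $z$ the true label is always feasible. Call $u$ *open* if at least two labels are feasible there. In that case let $\tau(u)=(x,a,b)$, where $a,b$ are the first two in a fixed order.

Call an open position $u$ *good* for a draw if every set of $w$ runners contains some $q_t\ne z$ on which $\varphi^{\tau(u)}(R_t)$ has loss at most $\lambda$. Every sub-batch of $B-z$ is realisable in $\mathcal K^{\tau(u)}$. By induction and Lemma 3.1, therefore,

$$\mathbb P_z(u\text{ is good})\ge1-\eta. \tag{5}$$

Both openness and goodness are determined by $u$, the draw and $B-z$.

**Claim.** *If $z$ finishes, its total loss in the relay at good positions is at most $(1+1/D)\kappa$.*

The final turn contributes at most $\kappa$. Number all stumbles $1,\dots,J$, and consider a turn of $z$ that ends in stumble $j$. Let $g$ be the total share of its good positions, and put

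$$k=\lfloor(J-j)/w\rfloor\ge1,\qquad h=\lceil k/m\rceil .$$

The next $kw$ stumbles fall into $k$ blocks, each made by $w$ distinct runners. So each good position $u$ of the turn can be assigned a runner $q_t$ that makes at least $h$ of these stumbles and on which $\varphi^{\tau(u)}(R_t)$ has total loss at most $\lambda$. Let $g_t$ be the share assigned to $q_t$, so that $g=\sum_tg_t$.

Just after stumble $j$, the triples of the positions assigned to $q_t$ have $\nu_t$-mass at least $\beta g_t/L^2$. Follow this mass until stumble $j+kw$. There are $kw\le hm^2$ mixing operations, which retain at least a fraction $(1-\beta)^{hm^2}\ge2^{-h}$ of it. The likelihood updates multiply it by at least $e^{h\kappa-\lambda}$, because the mixture loses more than $\kappa$ in each of $h$ turns while each of these triples loses at most $\lambda$ in all. The mass never exceeds one, so

$$g\le 2m^3L^2e^{\lambda}(2e^{-\kappa})^h\le C^{-h}.$$

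In particular $g<1/2$, so the last position of the turn is not good. The loss at the good positions of the turn is therefore $2\kappa g$.

Different stumbles of $z$ are more than $w$ apart, so they have different values of $k$. At most $m$ of them have the same $h$. Together they contribute at most $2\kappa m\sum_{h\ge1}C^{-h}=\kappa/D$, which proves the claim.

*The new forecaster.* We define $\varphi(B-z)$ by treating the draws $\omega$ as experts, with initial weights $\mathbb P_z(\omega)$.

- At a position that is not open, it puts all mass on the feasible label, if there is one.
- At an open position $u$, it takes the weighted average of the announcements $\psi_\omega(u)$ over the draws for which $u$ is good. On reading $y$, it multiplies the weight of each of those draws by $\psi_\omega(u)(y)/\varphi(B-z)(u)(y)$.

The total weight remains one. Let $s(u)$ and $s_\omega(u)$ be the losses of the forecaster and of draw $\omega$ at a position $u$ of $z$. Then

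$$\ln\frac{\text{final weight of }\omega}{\mathbb P_z(\omega)}=\sum_{u\text{ good for }\omega}\bigl(s(u)-s_\omega(u)\bigr). \tag{6}$$

Suppose $z$ is favoured, and average (6) over the draws in which $z$ finishes. By Jensen's inequality the left side averages to at most $\ln(1/\gamma)$. By (5), each open position is good for at least a fraction $1-\eta/\gamma$ of these draws. The other positions have $s(u)=0$. The claim now gives

$$(1-\eta/\gamma)\sum_us(u)\le(1+1/D)\kappa+\ln(1/\gamma).$$

By Lemma 3.2(b), the statement holds for $r+1$ with

$$\lambda_{r+1}=(1+1/D)^2\bigl(\lambda_r+\ln(4m^3L^2C/\gamma)\bigr).$$

Hence $\lambda_D\le e^2D\ln(4m^3L^2C/\gamma)=O(D\log(DL))$. ☐

## 6. Nearly cubically many streams suffice

Call a distribution on streams *realisable* if every finite set of streams in its support is. A forecaster of small loss leaves few positions in doubt, and boosting resolves them.

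**Lemma 6.1.** *Let $\mathcal K$ have dimension at most $d$, let $\mu$ be realisable, and fix a forecaster $\varphi$ and $\lambda\ge1$. From $O(d\lambda)$ independent streams one can construct a policy $\pi$ such that, for a fresh $z\sim\mu$,*

$$\mathbb P(\varphi\text{ has loss at most }\lambda\text{ on }z,\text{ and }\pi\text{ errs on }z)\le0.01 .$$

*Proof.* Let $P(v)$ be the product of the probabilities that $\varphi$ gives to the labels of $v$. Call $y$ *plausible* at $u=(v,x)$ if $P(v)\varphi(u)(y)\ge e^{-\lambda}$. Call $u$ *doubtful* if at least two labels are plausible there. Passing a doubtful position lowers $P$ by at least $e^{-\lambda}$, so every stream has at most $e^\lambda$ doubtful positions. On a stream of loss at most $\lambda$, every true label is plausible.

We construct $g_1,\dots,g_K:\mathcal X\to\mathcal Y$, where $K=\lceil11\lambda\rceil$. In round $k$, weight each doubtful position of a stream by $2^i$, where $i$ is the number of functions among $g_1,\dots,g_{k-1}$ that mislabel it. Take $400d$ fresh streams. From each one that has a doubtful position, sample one example in proportion to the weights. Obtain $g_k$ from these examples by Theorem 2.3.

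Let $\epsilon_k(z)$ be the weighted fraction of doubtful positions of $z$ that $g_k$ mislabels, or zero if there are none. Given the earlier rounds, the fresh streams and $z$ are exchangeable. Theorem 2.3 therefore gives $\mathbb E\,\epsilon_k(z)\le d/(400d+1)$.

The policy takes a plurality vote of the $g_k$ at doubtful positions. Elsewhere it takes the plausible label, if there is one. If it errs on a stream of loss at most $\lambda$, then at least half of the $g_k$ mislabel some doubtful position. Comparing the final weight of that position with the total weight,

$$2^{K/2}\le e^\lambda\prod_k(1+\epsilon_k(z)).$$

This forces $\sum_k\epsilon_k(z)\ge K/4$, which by Markov's inequality has probability at most $0.01$. ☐

**Proposition 6.2.** *Let $\mathcal X$ and $\mathcal Y$ be countable, allow streams of any finite length, and let $\mathcal K$ have dimension at most $d$. There is a randomised learner that uses $n_0=O(d^3\log(2d))$ streams and satisfies $\mathbb E\,\mathrm{err}_\mu(\pi)\le0.03$ for every realisable $\mu$.*

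*Proof.* Consider first the finite setting. From $N_D-1$ streams, Proposition 4.2 produces a list policy $\Lambda$ of size $L=D^{O(D)}$. By exchangeability it covers a fresh stream with probability at least $0.99$.

Take another $N_D-1$ streams and cut each down to its longest prefix covered by $\Lambda$. Lemma 2.2(a) and Proposition 5.1 give a forecaster. With probability at least $0.99$, its loss on a fresh stream cut down in the same way is at most

$$\lambda_D=O(D\log(DL))=O(d^2\log(2d)).$$

So with probability at least $0.98$ it has this loss on the whole fresh stream. Lemma 6.1 completes the construction with $O(d\lambda_D)$ further streams.

In the countable setting, let $\mathcal A_k$ be this learner for the first $k$ states, the first $k$ labels and streams of length at most $k$. Extend it arbitrarily to other inputs and positions. For each realisable $\mu$ its expected error is at most $0.03+o(1)$ as $k\to\infty$.

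Policies with values in the one-point compactification of $\mathcal Y$ form a compact metrisable space, in which correctness on a given stream is a clopen condition. There are countably many input samples. So along a subsequence the output laws of $\mathcal A_k$ converge weakly for every input. By dominated convergence, the limit learner has expected error at most $0.03$. Predictions of the added point may be replaced by any label. ☐

**Theorem 6.3.** *In the setting of Proposition 6.2, $O(d^3\log(2d)\log(2/\delta)/\varepsilon)$ streams suffice to obtain $\mathrm{err}_\mu(\pi)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Put $s=\lceil1/\varepsilon\rceil$. Apply Proposition 6.2 to concatenations of $s$ independent streams, obtaining a policy $\pi$. Take fresh streams $z_1,\dots,z_s$, and let $\pi_t$ be $\pi$ with $z_1\cdots z_{t-1}$ placed before its history.

Let $\sigma$ be the first $t$ for which $\pi_t$ errs on $z_t$, or $s+1$ if there is none. Then

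$$\sum_{t=1}^s\mathbb E\bigl[\mathbf 1[t\le\sigma]\,\mathrm{err}_\mu(\pi_t)\bigr]=\mathbb P(\sigma\le s)\le0.03 .$$

For $t$ uniform in $\{1,\dots,s\}$, it follows that

$$\mathbb P\bigl(\mathrm{err}_\mu(\pi_t)>\varepsilon/2\bigr)\le0.03+\frac{0.06}{s\varepsilon}\le0.09 .$$

Repeat the construction $k=\lceil\log_2(2/\delta)\rceil$ times independently. Except with probability $\delta/2$, some candidate has error at most $\varepsilon/2$. Return the candidate with fewest errors on $O(\varepsilon^{-1}\log(2k/\delta))$ further streams. By the Chernoff bound its error is at most $\varepsilon$, except with further probability $\delta/2$. ☐

The guarantee concerns streams produced by the expert. It transfers to episodes in which the learner itself acts.

**Corollary 6.4.** *Let an environment choose each state, or end the episode, by any randomised rule depending on the history. Suppose $h\in\mathcal H$ is defined on the states it meets and its episodes are almost surely finite. With the sample size of Theorem 6.3, and with probability at least $1-\delta$, the episode laws of $h$ and of the learned policy are within $\varepsilon$ in total variation. In particular their expected values differ by at most $\varepsilon$ for every episode reward in $[0,1]$.*

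*Proof.* Run both policies with the same environment randomness. The two episodes coincide whenever the learned policy makes no error on the episode of $h$. ☐

*Remark* 6.5. The exponent three arises twice. The relay needs $m$ of order $d^2\log(2d)$ to keep its loss in success probability at $O(1/d)$, and it is nested $D$ times. Separately, the boosting step multiplies the forecast loss $\lambda_D$ by $d$. We know of no lower bound beyond $\Omega(d/\varepsilon)$, so Li's linear rate may still be the truth for interactive rollouts.

## 7. Memory cannot be dispensed with

Call a policy *memoryless* if it is a function of the current state. Every expert $h$ is memoryless.

**Proposition 7.1.** *For every $n\ge1$ there is a finite class of DS dimension at most one for which every learner that takes $n$ streams and returns a memoryless policy has expected error at least $1/4$ on some realisable distribution.*

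*Proof.* By [3, Theorem 2] there is a class of Natarajan dimension one and infinite DS dimension. Hence for some $k\ge2n$ there is a pseudo-cube $Q\subseteq\mathcal Z^k$, with $\mathcal Z$ finite, whose trace on two coordinates never contains a $2\times2$ box.

Take as states the pairs $(i,\{a,b\})$ with $i\le k$ and $a\ne b$ in $\mathcal Z$. For $q\in Q$, let $h_q(i,\{a,b\})$ be $q_i$ if $q_i\in\{a,b\}$, and otherwise a new label private to $q$.

A pseudo-cube on two states cannot use a private label, since that label determines the hypothesis. It must therefore be a full box $\{a,b\}\times\{a',b'\}$. If the two states have different indices, the choice of $Q$ excludes this. If they have the same index, the two labels are always equal, which also excludes it. So the DS dimension is at most one.

For the target $h_q$, a stream picks $i$ uniformly and lists all states $(i,\{q_i,b\})$ with $b\ne q_i$, each labelled $q_i$. Let $q$ be uniform in $Q$. With probability at least $1/2$, the index $i$ of the test stream does not occur in the sample. In that case, even given $q_{-i}$, the value $q_i$ is uniform on at least two labels.

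The streams for $q_i=a$ and $q_i=b$ label the state $(i,\{a,b\})$ differently. So a memoryless policy is correct on at most one of the possible streams, and its conditional error is at least $1/2$. ☐

## 8. Relation to earlier work

The DS dimension was introduced by Daniely and Shalev-Shwartz [4] and shown to characterise multiclass learnability by Brukhim, Carmon, Dinur, Moran and Yehudayoff [3]. Pabbaraju [19] obtained the linear rate. For chains of thought over a finite alphabet, Joshi et al. [14] proved a bound logarithmic in the length. Hanneke, Mehalel and Moran [9] removed the length at the price of the dual VC dimension, which can be exponential in $d$. The closest result is Li's [16], which is linear in $d$ and concerns deterministic rollouts. Our starting point was the comparison in [15] between the two dimensions that occur there.

For stochastic environments, Foster, Block and Misra [5] obtain horizon-independent bounds in terms of $\log|\mathcal H|$. Montasser [17] and Hanneke and Shaeiri [10] obtain linear bounds for robust learning of VC classes, where a predictor must likewise be correct on a whole set of points. We expect those methods to give a linear bound in our model for total binary classes. They return memoryless predictors, so by Proposition 7.1 they cannot give Theorem 1.1.

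Several devices are borrowed:

- Voting over random subsamples, so that each fixed position can be analysed separately, follows the use of bagging in [17].
- The passage through lists follows [3].
- Derived families are the reductions of [11]. Predicting from the requirement that other points remain shattered goes back to Hanneke [8].
- The reverse and forward martingales in Lemma 3.1 follow [1].
- The weight updates in §5 are versions of the fixed-share update [12] and the specialist update [7].
- Lemma 6.1 uses multiplicative weights [6], in the manner in which Feige, Mansour and Schapire [13] treat finitely many perturbations of an example.
- The private labels in §7 are used as in [18].

To our knowledge the relay, Lemma 4.1, and their use to obtain a polynomial bound do not appear in the literature.

## 9. Verification

The proofs use no computation and have not been machine-checked. Theorem 1.1 relies on Theorem 2.3, the finite minimax theorem, standard concentration inequalities and the compactness argument in Proposition 6.2. Proposition 7.1 also relies on [3, Theorem 2]. The results concern sample size only, and we make no claim that the learner is computationally efficient.
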